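\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{fullpage}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{mdframed}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\newtheorem{definition}{Definition}

\newcommand{\X}{\mathcal{X}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\err}{\mathrm{error}}
\newcommand{\IP}{\textsf{InteriorPoint}}
\newcommand{\CM}{\textsf{CutMajority}}

\title{Privately Learning Classes of VC Dimension 1\\ with a Single Interior Point}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Yan proved that every class of VC dimension 1 and Littlestone dimension $d$ can be privately PAC learned from $\tilde O(\log^*d)$ examples. We give a short proof. The learner turns its examples into paths in a forest, takes a majority vote among the longest ones, and cuts the resulting path at a length chosen by one call to a private interior point algorithm. Apart from the guarantee of that call, the analysis uses only a Chernoff bound. One further step, an exponential mechanism, makes the learner proper. Both sample bounds are slightly better than the original ones.
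\end{abstract}

\section{Introduction}

A classifier trained on personal records may reveal those records. Private learning, proposed by Kasiviswanathan et al.~\cite{KLNRS}, guards against this by asking for a PAC learner~\cite{Valiant} that is also differentially private. Call two datasets of equal size \emph{neighbors} if they differ in at most one entry.

\begin{definition}[Differential Privacy~\cite{DMNS}]
A randomized algorithm $A$ is $(\varepsilon,\delta)$-differentially private if all neighbors $S,S'$ and all events $E$ satisfy
\[
\Pr[A(S)\in E]\le e^{\varepsilon}\Pr[A(S')\in E]+\delta .
\]
\end{definition}

Without privacy, the number of examples needed to learn a class is governed by its VC dimension. With privacy, the Littlestone dimension $d$ matters as well: Alon et al.~\cite{ALMM} showed that $\Omega(\log^*d)$ examples are necessary when $\delta$ is small. Cohen et al.~\cite{CLNSS} nearly matched this bound for thresholds, by solving the \emph{interior point problem} of privately finding a number between the smallest and the largest input. Yan~\cite{Yan} used their algorithm to nearly match the bound for every class of VC dimension 1.

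Yan's reduction splits the sample into blocks, applies a VC generalization bound to each block, and composes a private median with a private selection. This suggests a question.

\begin{mdframed}
Is one interior point computation enough to learn a class of VC dimension 1?
\end{mdframed}

We show that it is, and this gives a simpler proof of Yan's theorem.

\subsection{Our Result}

Throughout, $\alpha,\beta,\delta\in(0,1/2]$ and $\varepsilon\in(0,1]$, and $\log^*$ is taken to be at least 1.

\begin{theorem}[Improper Learning]\label{thm:improper}
Every class of VC dimension 1 and Littlestone dimension $d$ has an $(\varepsilon,\delta)$-differentially private $(\alpha,\beta)$-PAC learner with sample complexity
\[
O\left(\frac{\log^*d}{\alpha\varepsilon}\,\log^2\frac{\log^*d}{\beta\delta}\right).
\]
\end{theorem}

\begin{theorem}[Proper Learning]\label{thm:proper}
The learner can be made proper, at the cost of $O(1/(\alpha^2\varepsilon))$ added to this bound.
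\end{theorem}

These imply Theorems 1 and 2 of~\cite{Yan}. There, the improper bound has an extra factor of $\log(1/\alpha)+\log(1/\beta)$, and the added cost of properness is $\tilde O(1/(\alpha^{2.5}\varepsilon))$.

Like~\cite{Yan}, we use the algorithm of Cohen et al.\ as a black box. It concerns only numbers on a line, and the problem it solves is equivalent to properly learning thresholds~\cite{BNSV}. We prove the whole reduction to that special case.

\subsection{Other Related Works}

\paragraph{Sources of the ideas.}
The tree structure of classes of VC dimension 1 is due to Ben-David~\cite{BenDavid}. The plan of bounding the height of the tree in terms of $d$, and running a one-dimensional private algorithm on depths, is Yan's~\cite{Yan}. Keeping only the most extreme examples is how Bun et al.~\cite{BNSV} reduce thresholds to interior points. Our privacy argument adapts an idea from the \textsf{TreeLog} algorithm of Kaplan et al.~\cite{KLMNS}, later simplified in~\cite{CLNSS}: choose a path non-privately, record where each input leaves it, and discard the inputs that leave last.

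\paragraph{Larger VC dimension.}
Moran and Yan~\cite{MY} privately learn any class of Littlestone dimension $d$ from $O(d\log d)$ examples when the other parameters are fixed. Stemmer and Tsfadia~\cite{ST} show that a bound polynomial in the VC dimension and $\log^*d$ is false in general.

\subsection{Overview of Technique}

\subsubsection{Improper Learning}
Concepts are paths from a root in a forest of height less than $2^{d+1}$, and each example reveals a prefix of the target's path. A prefix is accurate if few examples reach beyond it. Yan privately chooses a length, and then privately chooses a path of that length. In our learner the second choice needs no noise.

We keep the $2m+1$ longest example paths and form their majority path $M$. We measure the overlap of each of them with $M$, and cut $M$ at an interior point of the $m$ smallest overlaps. Changing one example may change $M$, but only beyond the reach of these $m$ overlaps. So the \emph{correctness} of the interior point algorithm ensures that the unstable part of $M$ is cut off.

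This removes the choosing mechanism and the composition theorem from the proof. The blocks, their ``deterministic points'' and the VC bound are not needed either, because accuracy depends on a single quantile of the path lengths.

\subsubsection{Example}
Let $m=2$, and write paths as words. The paths $uv,uv,uw,uw,uv$ have majority $uv$ and overlaps $2,2,1,1,2$. If the last path becomes $uw$, the majority becomes $uw$ and the overlaps become $1,1,2,2,2$. Four overlaps have changed, but the two smallest are still $1,1$. In both cases the majority is cut down to $u$.

\subsubsection{Proper Learning}
It remains to extend the learned prefix to a concept. As in~\cite{Yan}, we use the fact that different branches off the target's path are disjoint, so few of them carry much probability. Yan searches for a light branch by a private descent with $O(1/\alpha)$ rounds. We list all outcomes of $1/\alpha$ binary splits without looking at the data, and select from the list once.

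\section{Notations}

A concept class $\cC$ is a set of functions from a domain $\X$ to $\{0,1\}$. Both $\cC$ and $\X$ may be infinite; we do not address measurability or running time. For a target $c^*\in\cC$ and a distribution $\D$ on $\X$, write $\err(h)=\Pr_{x\sim\D}[h(x)\ne c^*(x)]$. Two multisets of equal size are neighbors if they share all but at most one of their elements.

\section{Preliminary}

\subsection{Learning theory}

An \emph{$(\alpha,\beta)$-PAC learner} receives examples $(x,c^*(x))$ with the points $x$ drawn independently from $\D$. For every $\D$ and every $c^*\in\cC$, it must output $h$ with $\err(h)\le\alpha$ with probability at least $1-\beta$. It is \emph{proper} if $h$ always belongs to $\cC$. Privacy is required on all datasets, including those that no concept fits.

The class $\cC$ has \emph{VC dimension} at most 1 if no two points receive all four labelings from $\cC$. Its \emph{Littlestone dimension}~\cite{Littlestone} is the largest depth of a complete binary decision tree, querying labels of points, in which every leaf is reached by some concept of $\cC$.

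We use the Chernoff bounds for a binomial variable $B$:
\[
\Pr[B\le\mu/2]\le e^{-\mu/8}\ \text{ if }\ \mathbb{E}B\ge\mu\ge0,
\qquad
\Pr[B\ge2\mu]\le e^{-\mu/3}\ \text{ if }\ \mathbb{E}B\le\mu .
\]

\subsection{Differential privacy}

\begin{theorem}[{\cite{CLNSS}; see also \cite[Theorem 8]{NTY}}]\label{thm:ip}
For every finite ordered set $Z$, every $\varepsilon\in(0,1]$ and every $\eta\in(0,1/2)$, there are an integer
\[
m=O\left(\frac{\log^*|Z|}{\varepsilon}\,\log^2\frac{\log^*|Z|}{\eta}\right)
\]
and an $(\varepsilon,\eta)$-differentially private algorithm $\IP:Z^m\to Z$ such that, on every input $Y$, the output lies in $[\min Y,\max Y]$ with probability at least $1-\eta$.
\end{theorem}

By shuffling the input first, we may treat it as a multiset.

\begin{fact}\label{fact:first}
In any fixed total order, the first $k$ elements of two neighboring multisets form neighboring multisets.
\end{fact}
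\begin{proof}
Both selections include the first $k-1$ of the shared elements.
\end{proof}

\section{Structure of Classes with VC Dimension 1}

Let $\cC$ have VC dimension 1 and Littlestone dimension $d$. Fix any $f\in\cC$, and put
\[
\cC_x=\{c\in\cC: c(x)\ne f(x)\}.
\]
We call the nonempty sets $\cC_x$ \emph{nodes}. Different points may give the same node. The next lemma says that the nodes form a forest of bounded height under inclusion. Both parts are known~\cite{BenDavid,ALMM,Yan}.

\begin{lemma}\label{lem:forest}
Two nodes that intersect are nested. Every chain of nodes has fewer than $2^{d+1}$ members.
\end{lemma}
\begin{proof}
Suppose that $\cC_x\cap\cC_{x'}$, $\cC_x\setminus\cC_{x'}$ and $\cC_{x'}\setminus\cC_x$ are all nonempty. One concept from each, together with $f$, gives all four labelings of $x,x'$, which is impossible.

Given nodes $\cC_{x_1}\supsetneq\dots\supsetneq\cC_{x_r}$, pick $c_i\in\cC_{x_i}\setminus\cC_{x_{i+1}}$ for $i<r$, and $c_r\in\cC_{x_r}$. The label $c_i(x_j)$ tells whether $i\ge j$. If $r\ge2^{d+1}$, binary search among $c_1,\dots,c_{2^{d+1}}$ is a complete decision tree of depth $d+1$ with every leaf reached, contradicting the definition of $d$.
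\end{proof}

A \emph{path} is a chain of nodes, possibly empty, that includes every node containing one of its members. We list it from its largest node to its smallest. Write $P[j]$ for the first $j$ nodes of $P$, or for all of $P$ if $j>|P|$. The intersection of two paths is a prefix of both.

Each labeled example gives a path, and each path gives a hypothesis:
\begin{itemize}
\item The path of $(x,y)$ consists of all nodes containing $\cC_x$ if $y\ne f(x)$ and $\cC_x\ne\emptyset$. Otherwise it is empty.
\item The hypothesis $h_P$ differs from $f$ at exactly those $x$ with $\cC_x\in P$.
\end{itemize}
The nodes to which the target $c^*$ belongs also form a path, which we call $P^*$. By definition, $h_{P^*}=c^*$.

\section{Improper Learner}

Set $\eta=\min\{\beta,\delta\}/4$. Take $m$ and $\IP$ from Theorem~\ref{thm:ip} with $Z=\{0,\dots,2^{d+1}\}$.

\begin{mdframed}
\textbf{Algorithm} \CM

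\noindent\textbf{Input:} $N\ge(4m+8\ln(1/\eta))/\alpha$ labeled examples.
\begin{enumerate}
\item Let $P_1,\dots,P_{2m+1}$ be the longest $2m+1$ of their paths, counted with repetition. Break ties by a fixed order on paths.
\item Let $M$ be the set of nodes that lie on more than $m$ of the $P_i$.
\item Let $Y$ consist of the $m$ smallest of the numbers $|P_i\cap M|$.
\item Compute $z=\IP(Y)$ and output $P=M[z]$.
\end{enumerate}
\end{mdframed}

The set $M$ is a path on every input. Indeed, any two of its nodes lie on a common $P_i$ and so are nested, and a node containing a member of $M$ lies on every $P_i$ that this member does.

\begin{lemma}[Privacy]\label{lem:privacy}
$\CM$ is $(\varepsilon,2\eta)$-differentially private.
\end{lemma}
\begin{proof}
Consider two neighboring inputs, and mark the second run with primes. By Fact~\ref{fact:first}, we can index the kept paths so that $P_i=P_i'$ for all but at most one $i$. Let $K=M\cap M'$.

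At most $m+1$ of the numbers $|P_i\cap M|$ exceed $|K|$. This is clear if $M=K$. Otherwise, the first node of $M\setminus K$ is not in $M'$, so it lies on at most $m$ of the $P_i'$, and hence on at most $m+1$ of the $P_i$.

It follows that $\max Y\le|K|$, and that $Y$ does not change if we replace each $|P_i\cap M|$ by
\[
\min\{|P_i\cap M|,|K|\}=|P_i\cap K| .
\]
So $Y$ consists of the $m$ smallest numbers $|P_i\cap K|$. By symmetry, $Y'$ consists of the $m$ smallest numbers $|P'_i\cap K|$. By Fact~\ref{fact:first}, $Y$ and $Y'$ are neighbors.

Given an event $E$, let $G=\{j\le|K|:K[j]\in E\}$. We have $\Pr[z>|K|]\le\eta$ by Theorem~\ref{thm:ip}, and $M[j]=K[j]=M'[j]$ for $j\le|K|$. Therefore
\[
\Pr[M[z]\in E]\ \le\ \Pr[z\in G]+\eta\ \le\ e^\varepsilon\Pr[z'\in G]+2\eta\ \le\ e^\varepsilon\Pr[M'[z']\in E]+2\eta.\qedhere
\]
\end{proof}

\begin{lemma}[Accuracy]\label{lem:accuracy}
Suppose the examples are drawn from $\D$ and labeled by $c^*$. With probability at least $1-2\eta$, the output $P$ is a prefix of $P^*$ and $\err(h_P)\le\alpha$.
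\end{lemma}
\begin{proof}
Let $\ell(x)$ be the position of $\cC_x$ on $P^*$, or $0$ if $\cC_x\notin P^*$. The path of the example $(x,c^*(x))$ is $P^*[\ell(x)]$, and $h_{P^*[j]}$ errs at $x$ exactly when $\ell(x)>j$. Sort the sample values of $\ell$ as $\ell_1\ge\dots\ge\ell_N$. Then $M=P^*[\ell_{m+1}]$ and $Y=\{\ell_{m+2},\dots,\ell_{2m+1}\}$. So with probability at least $1-\eta$, we have $P=P^*[z]$ and $z\ge\ell_{2m+1}$.

Let $q\ge0$ be the least integer with $\Pr_{\D}[\ell(x)>q]\le\alpha$. Then $\Pr_{\D}[\ell(x)\ge q]\ge\alpha$. By the Chernoff bound, more than $\alpha N/2\ge2m$ examples have $\ell(x)\ge q$, except with probability $e^{-\alpha N/8}\le\eta$. When both events hold, $z\ge\ell_{2m+1}\ge q$, and so $\err(h_P)\le\alpha$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:improper}]
Run $\CM$ and return $h_P$. Lemmas~\ref{lem:privacy} and~\ref{lem:accuracy} give privacy and accuracy. Since $\log^*|Z|=O(\log^*d)$, the required $N$ is within the stated bound.
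\end{proof}

\section{Proper Learner}

\subsection{Construction of the Proper Learner}

The candidates come from the following lemma. Its list depends on neither the target nor the distribution.

\begin{lemma}\label{lem:list}
For every nonempty $V\subseteq\cC$ and integer $k\ge0$, there is a list $L_k(V)\subseteq V$ of at most $2^k$ concepts with the following property. For each $c^*\in V$ there are $c_0,\dots,c_k\in L_k(V)$, not necessarily distinct, such that every node containing $c_i$ and $c_j$ for some $i\ne j$ also contains $c^*$.
\end{lemma}
\begin{proof}
We use induction on $k$. If $k=0$ or $|V|=1$, any one concept of $V$ serves as the list. Otherwise two concepts of $V$ differ at some point, so some node $u$ splits $V$ into nonempty parts $V\cap u$ and $V\setminus u$. Chains are finite, so we can take $u$ maximal with this property. Set
\[
L_k(V)=L_{k-1}(V\cap u)\cup L_{k-1}(V\setminus u).
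\]
Given $c^*$, obtain $c_0,\dots,c_{k-1}$ by induction from the part containing $c^*$. Let $c_k$ be any member of the other part's list. A node containing $c_k$ and some $c_i$ with $i<k$ meets both parts, so it strictly contains $u$ by Lemma~\ref{lem:forest}. By maximality it does not split $V$. Hence it contains all of $V$, including $c^*$.
\end{proof}

Let $k=\lfloor1/\alpha\rfloor$ and $n=\lceil2(k+\ln(1/\eta))/(\alpha\varepsilon)\rceil$, so that $2^ke^{-\varepsilon\alpha n/2}\le\eta$. The last step below is the exponential mechanism~\cite{MT}, used as in the learner for finite classes of~\cite{KLNRS}.

\begin{mdframed}
\textbf{Algorithm} \textsf{CutAndExtend}

\noindent\textbf{Input:} $N+n$ labeled examples.
\begin{enumerate}
\item Run $\CM$ on the first $N$ examples to get $P$.
\item Let $V$ be the last node of $P$, or $V=\cC$ if $P$ is empty.
\item Output $c\in L_k(V)$ with probability proportional to $e^{-\varepsilon s(c)/2}$, where $s(c)$ counts the mistakes of $c$ on the last $n$ examples.
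\end{enumerate}
\end{mdframed}

\subsection{Analysis}

\begin{proof}[Proof of Theorem~\ref{thm:proper}]
\emph{Privacy.} The first $N$ examples affect the output only through $P$, so Lemma~\ref{lem:privacy} covers a change among them. For any fixed $P$, a change among the last $n$ examples alters each weight in Step 3, and the sum of the weights, by a factor of at most $e^{\varepsilon/2}$. Thus the learner is $(\varepsilon,\delta)$-differentially private.

\emph{Accuracy.} Assume the conclusion of Lemma~\ref{lem:accuracy}, so that $c^*\in V$. For $c\in V$, let
\[
F(c)=\{x: c\in\cC_x,\ c^*\notin\cC_x\}.
\]
If $c$ errs at a point $x\notin F(c)$, then $\cC_x$ contains $c^*$ but not $c$. Every node of $P$ contains $c$, so $\cC_x\notin P$ and $h_P$ also errs at $x$. Hence $\err(c)\le\alpha+\D(F(c))$. Lemma~\ref{lem:list} gives pairwise disjoint sets $F(c_0),\dots,F(c_k)$, and one of them has probability at most $1/(k+1)\le\alpha$. So some $g\in L_k(V)$ has $\err(g)\le2\alpha$.

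Call $c\in L_k(V)$ \emph{bad} if $\err(c)>10\alpha$. The last $n$ examples are independent of the list. By the Chernoff bounds, $s(g)\le4\alpha n$ and $s(c)\ge5\alpha n$ for all bad $c$, except with probability $2^ke^{-\alpha n/2}\le\eta$. Given these inequalities, Step 3 selects a bad concept with probability at most $2^ke^{-\varepsilon\alpha n/2}\le\eta$.

The output therefore has error at most $10\alpha$ with probability at least $1-4\eta\ge1-\beta$. It always belongs to $\cC$, and $n=O(N+1/(\alpha^2\varepsilon))$ when $N$ is taken to be the bound of Theorem~\ref{thm:improper}. Replacing $\alpha$ by $\alpha/10$ completes the proof.
\end{proof}

\end{document}
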